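# SOLVABLE STRUCTURES FOR THE SUPERMODULAR DECOMPOSITION WITH THREE LABELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every pairwise (max,+) problem is the sum of a supermodular and a submodular problem, and the submodular one is solvable on two-colorable graphs. With two labels it stays solvable when the number of disjoint odd cycles is bounded. We prove that with three labels, and weights written in binary, it is NP-hard on graphs without four disjoint odd cycles. It follows that maximum weight independent set, with weights in binary, is NP-hard on graphs of induced odd cycle packing number at most three. We also consider graphs in which only marked pairs may carry the submodular summand. For any fixed number of labels $K\ge3$, a minor-closed class of such graphs is strongly NP-hard if it contains all grids with a marked bottom row, and is polynomially solvable otherwise.

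**Introduction.** Exact methods for labeling problems rest mostly on two tools. Dynamic programming needs a tree-like graph, and minimum cuts need supermodular weights. Shekhovtsov [1] split an arbitrary problem into a supermodular and a submodular summand. On a two-colorable graph he made the second summand supermodular by *twisting*, that is, by reversing the order of labels in one color class. He regarded this situation as exceptional.

We ask how exceptional it is. How far may the graph be from two-colorable before the submodular summand becomes hard? On which pairs may this summand be nonzero before the sum becomes hard?

**Problem formulation.** Let $G=(T,E)$ be a simple graph. As in [1], its vertices are called *objects* and its edges *pairs*. The (max,+) problem is to maximize

$$Q(k)=\sum_{t\in T}q_t(k_t)+\sum_{st\in E}g_{st}(k_s,k_t),\qquad k\in\{0,\dots,K-1\}^T. \tag{1}$$

Weights are integers written in binary. A function $g$ is *supermodular* if

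$$g(i,j)+g(i+1,j+1)\ge g(i+1,j)+g(i,j+1)\quad\text{for all } i,j,$$

and *submodular* if $-g$ is supermodular. A problem is called supermodular or submodular if all $g_{st}$ are. Supermodular problems with arbitrary $q_t$ reduce to a minimum cut, in time polynomial in the input size, $K$ included [2].

Let $\mathrm{ocp}(G)$ be the largest number of vertex-disjoint odd cycles in $G$. Twisting covers the case $\mathrm{ocp}(G)=0$. Fiorini, Joret, Weltge and Yuditsky [3] proved that maximum weight independent set is polynomial whenever $\mathrm{ocp}$ is bounded. This settles our first question for $K=2$. Indeed, up to node weights a submodular pair is then $-ck_sk_t$ with $c\ge0$. Replacing it by a path $s,u,v,t$, with weight $c$ on $u$ and $v$, gives an independent set problem with the same $\mathrm{ocp}$. Further solvable classes for independent sets are studied in [4, 5].

Theorem 1 shows that, unless P = NP, this does not extend to three labels.

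The *induced* packing number $\mathrm{iocp}$ counts disjoint odd cycles with no edges between them. It arose in the study of cliques in disk graphs [6], and the independence number has a quasi-polynomial approximation scheme when $\mathrm{iocp}$ is bounded [7]. To our knowledge the exact weighted problem had not been classified for bounded $\mathrm{iocp}$. Corollary 1 shows that it is NP-hard.

Theorem 2 answers the second question for minor-closed classes and every fixed $K\ge3$. When all weights are arbitrary, the relevant parameter is treewidth [8]. The algorithm in our solvable case follows the known pattern of combining dynamic programming with a polynomial subroutine, as for bipartite tree decompositions [9] and backdoor treewidth [10]. Its structural tool is the rooted grid theorem [11].

The main new tool is a supermodular crossing with three labels. Crossings for planar three-label problems are known [12, 13], but they do not consist of supermodular pairs.

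**Crossing.** Fix $K\ge3$. In the constructions we minimize the total *penalty* $-Q$, and all node weights are zero. Square brackets denote indicators.

A *bit* of an object $t$ is one of the functions $[k_t\ge1]$ and $[k_t\ge2]$. Let $\alpha,\beta$ be bits of two different objects.

- A *link* of weight $w$ has penalty $w|\alpha-\beta|$.
- A *twisted link* of weight $w$ has penalty $w[\alpha=\beta]$.

Since $-|\alpha-\beta|=2\alpha\beta-\alpha-\beta$, links give supermodular pairs and twisted links give submodular pairs. A *plain* object takes part in links only through the bit $[k_t\ge1]$, called its *value*.

Some links will be *rigid*: each has weight greater than the total weight of all non-rigid links. It will always be possible to give all rigid links zero penalty. Hence this happens in every optimal labeling, and we consider only such labelings.

A *rail* is a path of rigid links that uses one bit of each of its objects. These bits have a common value $a$.

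A *crossing* consists of two consecutive objects $x,y$ of a rail, in which the rail uses the bits $[k_x\ge1]$ and $[k_y\ge2]$. The spare bits are

$$u=[k_x\ge2],\qquad v=[k_y\ge1].$$

Two plain objects, with values $b$ and $b'$, lie on opposite sides of the rail. Each is joined to both $u$ and $v$ by links of weight 1. This graph is planar.

**Lemma 1** (Crossing). *For given $a,b,b'$, the least penalty of a crossing is*

$$|b-b'|+|b-a|+|b'-a|. \tag{2}$$

*Proof.* If $a=1$, then $v=1$ and $u$ is free. If $a=0$, then $u=0$ and $v$ is free. So one spare bit equals $a$ and costs $|b-a|+|b'-a|$. The other is free and costs $|b-b'|$ at best. □

The first term of (2) carries a signal across the rail. The other two are unwanted, and we cancel them with neighboring rails of the opposite value.

**Bundles and wires.** Fix an integer $L\ge2$. A *bundle* consists of $2L$ vertical rails, numbered from left to right. Rail $p$ begins at a plain object on a horizontal base line, its *foot*. It ends at a plain object at level $\min(p,2L+1-p)$, its *tip*.

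We will arrange that all odd rails of a bundle have one value $a$ and all even rails one value $a'$. The bundle is *proper* if $a\ne a'$.

At a level $h<L$ there are two tips, on the rails $h$ and $2L+1-h$, which have opposite parity. The rails between them are higher, and the rails outside them are lower. A *passage* through the bundle at level $h$ consists of:

- a plain object, called a *piece*, in every gap between these two rails;
- a crossing on every rail between them, joining the two adjacent pieces;
- unit links from the first piece to the left tip and from the last piece to the right tip.

The first and last pieces can be reached from outside by going above the tips (Fig. 1).

```
level 3                  o     o
                         |     |
level 2            o     |     |     o
        .......    |     |     |     |    .......
               \   |     |     |     |   /
level 1      o--b==X==b==X==b==X==b==X==b--o
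             |     |     |     |     |     |
base         a     a'    a     a'    a     a'
```

Fig. 1. A passage at level 1 for $L=3$. Tips are marked o, pieces b, and crossings X.

Place $n$ bundles side by side, with values $a_j,a_j'$. A *wire* at level $h$ starts at the right tip of that level in a bundle $i$ and passes the bundles $i+1,\dots,j-1$. It ends either at the left tip of level $h$ in bundle $j$ or, for $j=n+1$, at a new plain object on the right border. Unit links join the start, the successive passages and the end in this order.

We put at most one wire on each level, so the drawing is planar. A wire has fewer than $\Lambda=8nL$ links. Once the values of the rails are fixed, different wires are minimized independently.

**Lemma 2** (Wire). *Suppose that a wire has $P$ pieces, that its start and end have values $\alpha$ and $\omega$, and that all bundles it passes are proper. Then its least penalty is $P+|\alpha-\omega|$.*

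*Proof.* Minimize over the spare bits by Lemma 1. Each piece $b$ receives one term from each of its two neighboring rails, through a crossing or a tip. These terms add up to $|b-a|+|b-a'|=1$.

What remains is the sum of absolute differences along the sequence formed by the start, the pieces and the end. Its minimum is $|\alpha-\omega|$. □

We reduce from unweighted MAX-CUT, which is NP-hard [14]. Let $R$ be a graph with vertices $1,\dots,n$ and edges $e_1,\dots,e_m$, and let $L>m\ge1$. For each edge $e_h=ij$ with $i<j$, draw a *cut wire* at level $h$ from bundle $i$ to bundle $j$.

Its start and end lie on rails of opposite parity. So if all bundles are proper, then $|\alpha-\omega|=[a_i=a_j]$, and the least total penalty of the cut wires is

$$\mathrm{const}+\sum_{ij\in E(R)}[a_i=a_j]. \tag{3}$$

The constant is the total number of pieces. It remains to make the bundles proper, which we do in two different ways.

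**Three odd cycles.** Take $L=m+n+1$. In bundle $j$, identify the feet of all odd rails into one object $o_j$, and the feet of all even rails into one object $o_j'$.

For each $j$, draw a *control wire* at level $L-j$ from bundle $j$ to a new object $s_j$ on the right border. Of the two highest rails of bundle $j$, take the one whose parity differs from that of the rail on which this wire starts. Let $t_j$ be its tip. Join $s_j$ and $t_j$ by a twisted link.

Give this twisted link and all links of control wire $j$ the weight $w_j=m(\Lambda+1)^j$. These weights have polynomially many digits and satisfy

$$w_j>\Lambda\Big(m+\sum_{i<j}w_i\Big). \tag{4}$$

Call the resulting graph $G$.

**Lemma 3** (Control). *In every optimal labeling all bundles are proper, and $(a_1,\dots,a_n)$ is a maximum cut of $R$.*

*Proof.* Control wire $j$ passes only the bundles $j+1,\dots,n$. Suppose these are proper, and let $P_j$ be the number of its pieces. Apply Lemma 2 and minimize over the value of $s_j$. The wire together with its twisted link then has least penalty

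$$w_j\big(P_j+[a_j=a_j']\big). \tag{5}$$

Suppose that some bundle is improper, and let $j$ be the largest such index. By (5) and the nonnegativity of penalties, the total is at least

$$\sum_{i\ge j}w_iP_i+w_j.$$

Any choice of proper bundles extends to a labeling with penalty at most

$$\sum_{i\ge j}w_iP_i+\Lambda\Big(m+\sum_{i<j}w_i\Big).$$

By (4) this is smaller. So all bundles are proper in an optimal labeling. The terms (5) are then constant, and (3) gives the claim. □

Call a cycle *negative* if it contains an odd number of twisted links. The next proof uses the fact that one-sided curves in the projective plane pairwise meet, which also underlies Escher walls [15]. A nearly projective-planar form is also suggested by the structure theory in [3].

**Lemma 4** (Packing). *The graph $G$ has at most three vertex-disjoint negative cycles.*

*Proof.* Let $G^*$ be obtained by identifying $o_j$ with $o_j'$ into a point $c_j$, for every $j$. Without its twisted links, $G^*$ is drawn in a rectangle as follows:

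- $c_1,\dots,c_n$ lie on the bottom side;
- $t_1,\dots,t_n$ lie on the top side, from left to right;
- $s_1,\dots,s_n$ lie on the right side, from top to bottom.

Join the top side to the right side by a band with a half-twist. The links $t_js_j$ run along it without crossing. We obtain a Möbius strip, which we close by an open disk $F$ to get the projective plane. The disk $F$ is disjoint from $G^*$, and every $c_j$ lies on its boundary. A cycle of $G^*$ is one-sided exactly when it is negative.

Take $r\ge2$ disjoint negative cycles of $G$. The image of each in $G^*$ contains a negative cycle. This gives one-sided simple closed curves $C_1,\dots,C_r$. They meet only at the points $c_j$, and each such point lies on at most two of them.

Pass to the sphere that doubly covers the projective plane. The disk $F$ lifts to antipodal disks $F^+$ and $F^-$. Each $C_i$ lifts to one simple closed curve $\tilde C_i$, invariant under the antipodal map. This map exchanges the two sides of $\tilde C_i$, since otherwise Brouwer's theorem would give it a fixed point. So every $\tilde C_i$ separates $F^+$ from $F^-$.

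A point common to two lifted curves will be called a *meeting point*. It lies on the boundary of $F^+$ or of $F^-$. Since $C_1$ meets $C_2$, the curve $\tilde C_1$ has meeting points of both kinds. Hence it has an arc that joins meeting points of different kinds and has no meeting point inside.

Let $\delta$ be the number of curves among $\tilde C_2,\dots,\tilde C_r$ that separate the interior of this arc from $F^+$. Consider the end on the boundary of $F^+$. Only the one other curve through this end can contribute, so $\delta\le1$. Now consider the end on the boundary of $F^-$. The $r-2$ curves that avoid this end all contribute, so $\delta\ge r-2$. Therefore $r\le3$. □

**Theorem 1** (Limit of twisting). *For every fixed $K\ge3$, the submodular (max,+) problem with weights in binary is NP-hard on graphs with $\mathrm{ocp}\le3$.*

*Proof.* Replace every ordinary link of $G$ by a new plain object, with value $z$, and two twisted links of the same weight. This does not change the problem, because

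$$\min_{z\in\{0,1\}}\big([\alpha=z]+[z=\beta]\big)=|\alpha-\beta|.$$

In the new graph $G'$ all pairs are submodular. Its odd cycles are exactly the subdivided negative cycles of $G$, so $\mathrm{ocp}(G')\le3$ by Lemma 4. By Lemma 3, an optimal labeling gives a maximum cut of $R$. □

**Independent sets.** The construction also has a consequence in which no labels appear.

**Corollary 1** (Induced packing). *Maximum weight independent set with weights in binary is NP-hard on graphs with $\mathrm{iocp}\le3$.*

*Proof.* We build a graph $J$ from $G'$. For each twisted link of weight $w$ between bits $\alpha,\beta$, create two vertices of weight $w$. They stand for the conditions

$$(\alpha=1,\ \beta=0)\qquad\text{and}\qquad(\alpha=0,\ \beta=1).$$

Each condition requires an upper interval of labels in one object of the pair and a lower interval in the other. Join two vertices if they require disjoint intervals in a common object. We say that they *conflict* in that object.

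Pairwise intersecting intervals have a common point. So the independent sets of $J$ are exactly the sets of simultaneously satisfiable conditions. Their maximum weight is the total weight of the links minus the least penalty, which is NP-hard to compute.

Let $v_1,\dots,v_l$ be an odd cycle of $J$, with indices taken cyclically. Choose an object $x_i$ in which $v_i$ and $v_{i+1}$ conflict. Put $d_i=1$ if $v_i$ requires an upper interval in $x_i$, and $d_i=-1$ otherwise. Conflicting intervals have opposite directions, so there are two cases:

- if $x_{i+1}=x_i$, then $d_{i+1}=-d_i$;
- otherwise $x_ix_{i+1}$ is a pair of $G'$ and $d_{i+1}=d_i$.

The first case occurs an even number of times, so the second occurs an odd number of times. Thus the objects $x_i$ carry a closed walk of odd length, and hence an odd cycle of $G'$.

Suppose that two disjoint odd cycles of $J$ have a chosen object in common. In that object the first cycle requires intervals $\{k\ge i\}$ and $\{k<j\}$ with $j\le i$. The second requires $\{k\ge i'\}$ and $\{k<j'\}$ with $j'\le i'$. By symmetry assume $i\ge i'$. Then $\{k\ge i\}$ and $\{k<j'\}$ are disjoint, so an edge joins the two cycles.

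Consequently, disjoint odd cycles of $J$ with no edges between them give disjoint odd cycles of $G'$. So $\mathrm{iocp}(J)\le3$. □

**Marked structures.** We turn to the second question. A *marked graph* is a graph with a distinguished set of pairs. A problem *on* it has supermodular functions on the unmarked pairs and arbitrary functions on the marked ones. By [1, Lemma 2], these are exactly the sums of a supermodular problem and a submodular problem that vanishes on the unmarked pairs.

A *minor* of a marked graph is obtained by deleting objects or pairs, removing marks, and contracting pairs. Parallel pairs are merged, and the result is marked if one of them was. Let $W_r$ be the $r\times r$ grid in which the pairs of the bottom row are marked.

**Lemma 5** (Marked grid). *For every fixed $K\ge3$, problems on the minors of the grids $W_r$ are strongly NP-hard.*

*Proof.* Take $L=m+1$ and draw the bundles and cut wires, without identifying any feet. Join consecutive feet of each bundle by rigid twisted links, and mark these pairs. Every bundle is then proper, so (3) reduces MAX-CUT to this problem. All weights are polynomially bounded.

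To see that the marked graph is a minor of some $W_r$, put the feet in the bottom row. Give one column to each rail, one column to each gap, and two rows to each level. A crossing occupies both rows of its level, and a piece is a contracted vertical pair. A tip occupies the lower row, and a wire goes above it in the upper row. All remaining connections are disjoint grid paths. □

**Separation.** We now show that these grids are the only obstruction. For $A\subseteq T$, let $\partial A$ be the set of objects of $A$ that have a neighbor outside $A$. We use the standard inequality

$$|\partial(A\cap A')|+|\partial(A\cup A')|\le|\partial A|+|\partial A'|. \tag{6}$$

Fix $X\subseteq T$ and an integer $\theta$. For the moment, make the following assumption.

(∗) For every $Y\subseteq T$ with $|Y|<\theta$, some component of $G-Y$ contains more than $\frac23|X|$ objects of $X$.

Call this component *big*. Call a set $A$ *small* if $|\partial A|<\theta$ and $|A\cap X|<\frac13|X|$.

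By (∗), a set with $|\partial A|<\theta$ is either small or contains more than $\frac23|X|$ objects of $X$. So the union of two small sets is small whenever its boundary has size less than $\theta$. Every set of size less than $\theta$ is small.

Every separation of order less than $\theta$ has exactly one small side, and three small sets cannot cover $X$. Thus these separations, with the small side listed first, form a tangle of order $\theta$.

Call $S$ *free* if $|\partial A|\ge|S|$ for every small $A\supseteq S$. For our tangle, the theorem of Marx, Seymour and Wollan [11, statement 1.2] gives the following.

**Statement 1** ([11]). *For every $\gamma$ there is $\theta_0(\gamma)$ with this property. If (∗) holds with $\theta\ge\theta_0(\gamma)$ and $S$ is a free set of size $\gamma$, then $G$ has a $\gamma\times\gamma$ grid minor in which every branch set of the bottom row contains an element of $S$.*

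**Lemma 6** (Free pairs). *Let $\nu=4r^3$, and let (∗) hold with $\theta\ge\theta_0(2\nu)$. If the objects of $\nu$ disjoint marked pairs form a free set, then $W_r$ is a minor.*

*Proof.* Statement 1 gives, as a minor, a $2\nu\times2\nu$ grid with $\nu$ marked chords that match the vertices of its bottom row. Regard the chords as open intervals. Either $r$ of them are pairwise disjoint, or more than $4r^2$ of them contain a common point lying between two consecutive columns.

In the second case, list the chords through this point by their left ends. By the Erdős–Szekeres theorem, some $2r$ of them have monotone right ends. Join the right ends of the first and second, of the third and fourth, and so on, by segments of the bottom row. These segments are disjoint.

Keep the resulting $r$ paths and the part of the grid to the left of the point. Contract each path to a marked pair. This gives $r$ chords with disjoint intervals, as in the first case.

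Now divide the columns into $r+1$ groups, cutting just after the left end of each of the $r$ chords. Contract each group row by row. Every pair of the new bottom row is marked. Deleting surplus rows and a column leaves $W_r$. □

**Lemma 7** (Separation). *For every $r$ there is $\zeta$ with the following property. Given a marked graph without a $W_r$ minor and a set $X\subseteq T$, one can find in polynomial time disjoint sets $Z,U\subseteq T$ such that:*

1. *$|Z|\le\zeta$;*
2. *no marked pair has both objects in $U$;*
3. *each component of $G-Z-U$ has at most one neighbor in $U$ and contains at most $\frac23|X|$ objects of $X$.*

*Proof.* Put $\nu=4r^3$, fix $\theta>\max(\theta_0(2\nu),2\nu)$, and put $\zeta=\max(\theta,4\nu^2)$. If (∗) fails for a set $Y$, take $Z=Y$ and $U=\varnothing$. So assume (∗).

Starting from $S=\varnothing$, add to $S$ disjoint marked pairs one at a time, as long as $S$ can be kept free. By Lemma 6 this stops with $\sigma:=|S|\le2\nu-2$.

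Let $A_0$ be an inclusion-maximal small set containing $S$ with $|\partial A_0|=\sigma$. It exists because $S$ itself qualifies. Every small set strictly containing $A_0$ has boundary of size at least $\sigma+1$. Let $A_1,\dots,A_N$ be the inclusion-maximal small sets that strictly contain $A_0$ and have boundary of size $\sigma+1$. We make three observations.

(a) *For distinct $i,j\ge1$ we have $A_i\cap A_j=A_0$.* Otherwise $|\partial(A_i\cap A_j)|\ge\sigma+1$. By (6), the union $A_i\cup A_j$ is then small with boundary of size at most $\sigma+1$. This contradicts maximality.

(b) *Every marked pair $e$ lies in some $A_i$ with $i\ge0$.* There is a small set $A\supseteq S\cup e$ with $|\partial A|\le\sigma+1$. Indeed, if $e$ meets $S$ we take $A=S\cup e$, and otherwise we use that $S\cup e$ is not free. Freeness of $S$ gives $|\partial(A\cap A_0)|\ge\sigma$. By (6), $|\partial(A\cup A_0)|\le\sigma+1$. So $A\cup A_0$ equals $A_0$ or lies in some $A_i$.

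(c) *At most $\sigma$ indices $i\ge1$ satisfy $\partial A_0\not\subseteq\partial A_i$.* If $z\in\partial A_0\setminus\partial A_i$, then $A_i$ contains all neighbors of $z$, and one of them lies outside $A_0$. By (a), this happens for at most one $i$ for each $z$.

Let $Z$ be the union of $\partial A_0$ and the sets $\partial A_i$ for the indices in (c). Then $|Z|\le\sigma+\sigma(\sigma+1)\le\zeta$, and $|\partial A_i\setminus Z|\le1$ for every $i\ge0$. Put

$$U=T\setminus\Big(Z\cup\bigcup_{i\ge0}(A_i\setminus\partial A_i)\Big).$$

Each $A_i$ contains at most one object of $U$. Together with (b), this proves property 2.

Every object outside $Z\cup U$ belongs to one of the sets

$$I_0=A_0\setminus\partial A_0,\qquad I_i=A_i\setminus(\partial A_i\cup A_0)\quad(i\ge1).$$

All neighbors of $I_i$ lie in $A_i$. By (a), the sets $I_i$ are disjoint and no pair joins two of them. So each component of $G-Z-U$ lies, with its neighbors, in a single small set $A_i$. This proves property 3.

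Finally, any small set $A$ is contained in the complement of the big component of $G-\partial A$. This complement is small, and its boundary is contained in $\partial A$. Hence we can test (∗), test freeness, and find all the $A_i$ by enumerating the sets $Y$ with $|Y|<\theta$. □

**Classification.** We can now answer the second question.

**Theorem 2** (Dichotomy). *Let $\mathcal C$ be a minor-closed class of marked graphs, and fix $K\ge3$. If $\mathcal C$ contains every $W_r$, then the (max,+) problem on $\mathcal C$ is strongly NP-hard. Otherwise it is solvable in polynomial time, even if $K$ is part of the input.*

*Proof.* The first claim is Lemma 5. For the second, suppose $W_r\notin\mathcal C$. Take $\zeta$ from Lemma 7 and put $\kappa=3\zeta+6$.

For $D\subseteq T$, let $N(D)$ be the set of its neighbors outside $D$. When $|N(D)|<\kappa$, we compute a table $\Phi_D$. For each labeling of $N(D)$, it gives the maximum, over labelings of $D$, of the terms of (1) that involve an object of $D$. The required optimum is $\Phi_T$.

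Let $D\ne\varnothing$. Choose $t\in D$ and put $X=N(D)\cup\{t\}$. Apply Lemma 7 to $X$ in the marked graph induced by $D\cup N(D)$. For each resulting component $C$, put $D_C=C\setminus X$.

The set $N(D_C)$ lies in the union of $Z$, the set $C\cap X$, and at most one object $u_C\in U$. Therefore

$$|N(D_C)|\le\zeta+\tfrac23\kappa+1<\kappa .$$

The sets $D_C$ are disjoint, mutually non-adjacent subsets of $D\setminus\{t\}$. We compute the tables of the nonempty ones recursively.

Now enumerate the at most $K^{\kappa+\zeta}$ labelings of $X\cup Z$. For each of them, every table $\Phi_{D_C}$ becomes a constant or a node weight of $u_C$. Every remaining pair with a fixed object also becomes a constant or a node weight. What is left is a problem on $U\setminus X$, which is supermodular by property 2. We solve it by a minimum cut. Maximizing over the labels of $(X\cup Z)\cap D$ gives $\Phi_D$.

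Different calls choose different objects $t$, so there are at most $|T|$ calls. Each takes polynomial time for fixed $r$. An optimal labeling is recovered from the stored maximizers. □

**Conclusion.** With two labels, the submodular summand remains solvable on graphs with a bounded number of disjoint odd cycles. With three labels it is NP-hard when this number is at most three. For the sum of both summands, on minor-closed classes of marked graphs and with at least three labels, dynamic programming combined with minimum cuts solves every class that is not NP-hard.

Two cases are left undecided. Theorem 1 does not cover graphs with $\mathrm{ocp}\le2$. Also, the control wires need exponentially large weights, so Theorem 1 and Corollary 1 say nothing about polynomially bounded weights or about the unweighted independent set problem. The hardness in Theorem 2 has no such restriction on the weights.
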